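\documentclass[pra,onecolumn,letterpaper]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bN}{\mathbf{N}}
\begin{document}

\title{Quantum Reading Capacity of Gaussian Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum reading capacity of an optical memory is the number of bits per cell that can be retrieved when the cells are probed in parallel by independent transmitters, each with a given mean number of signal photons, any number of modes and a noiseless reference [S. Pirandola \textit{et al.}, New J. Phys. \textbf{13}, 113012 (2011)]. Apart from special cases, only bounds have been available, even for cells with two reflectivities. Here we determine this capacity, at every energy, for every finite alphabet of single-mode Gaussian channels. It is the maximum of an explicit concave function of one photon-number distribution. The main tool holds for arbitrary channels: with unlimited bandwidth, the reader can recover the part of the environment that is populated when the probe is off, at no extra signal energy. In particular, a data-independent background of $\nu$ thermal photons per mode has exactly the effect of dividing the reflectivities by $1+\nu$. We then allow parallel transmitters that are entangled across cells. For memories with equally spaced phases, the formula remains exact. For two reflectivities approaching a common value in $(0,1)$, it is exact to leading order but not beyond: for every block size, a memory of sufficiently low contrast is read at a strictly higher rate by entangling larger blocks.
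\end{abstract}

\maketitle

\section{Introduction}

Many measurements amount to deciding which quantum channel has acted on a probe. Once the probe is fixed, this is a problem of state discrimination~\cite{Helstrom}. The harder part is the choice of the probe. For bosonic channels one must search over all states of given energy, with any number of modes and any entanglement with a reference. Thermal noise makes the search especially difficult, as the study of quantum illumination has shown~\cite{Lloyd,Tan,NairGu}.

Quantum reading~\cite{Pirs} applies these ideas to digital memories, whose cells store data as channels. Pirandola, Lupo, Giovannetti, Mancini and Braunstein~\cite{PLGMB} added block coding to the model and defined the quantum reading capacity at fixed signal energy. For cells with two reflectivities, they found the best rate of classical light and exhibited nonclassical transmitters that exceed it. They left open the value of the capacity and the form of the optimal transmitter. They also described, but did not analyze, transmitters that are entangled across cells.

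Later work compared particular transmitters under thermal and correlated noise~\cite{Lupo13}, and studied phase encodings~\cite{GuhaShapiro}. Nair and Yen~\cite{Nair11,NairYen} showed that number-diagonal signals are optimal for decision problems involving pure loss. Das and Wilde~\cite{DasWilde} introduced an adaptive capacity and evaluated it for several symmetric families of cells. Singh, Huang and Wilde~\cite{Singh} recently gave computable upper and lower bounds for finite-dimensional cells under an energy constraint. Lupo and Pirandola~\cite{LupoPirandola} found that entanglement across cells helps for qubit unitaries that are probed once each. Their gain comes from repeating a symbol in several cells, which brings no benefit when a single cell already accepts any number of modes. To our knowledge, the capacity of Ref.~\cite{PLGMB} has remained undetermined for general reflectivities, with or without noise.

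In this paper we determine it for all finite alphabets of single-mode Gaussian channels. The main step is a theorem about arbitrary channels, which exploits the fact that modes in the vacuum cost no energy. By hiding his signal coherently among many such modes, the reader can reconstruct the part of the environment that purifies the background noise. For Gaussian channels, this turns thermal noise into pure loss. We then reduce the pure-loss problem to a concave maximization for one signal mode.

The reduction of noise to loss has important precedents. A thermal channel is a lossy channel followed by an amplifier, and Nair and Gu~\cite{NairGu} used this fact to bound quantum illumination. Pannu, Helmy and El Gamal~\cite{Pannu} reached the error exponent of that bound with single photons in high-dimensional Bell states (see also Ref.~\cite{Shapiro}). The receiver of Ref.~\cite{Shi} converts weak two-mode squeezing into nearly pure coherent states. Our theorem simulates the whole lossy \emph{channel}, including its action on superpositions of photon numbers. This is what an exact capacity requires.

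Finally, we ask whether entanglement across cells can improve on the formula. It cannot for memories with equally spaced phases, whatever the loss and the noise. It can for the two-reflectivity memory of Ref.~\cite{PLGMB}, and no fixed block size is optimal for all such memories. Throughout, readout is parallel, the reference is noiseless and the number of modes is unlimited. We make no claim about adaptive capacities.

Section~\ref{model} recalls the model. Section~\ref{recover} proves the recovery theorem, and Sec.~\ref{gauss} applies it to Gaussian channels. The capacity is derived in Sec.~\ref{capacity}. Section~\ref{cells} treats entanglement across cells, with the longer estimates in the Appendix. Section~\ref{concl} concludes.

\section{Model of memory: transmitters and capacities}\label{model}

Alice writes a symbol $x$ from a finite alphabet by storing a channel $\phi_x$, which acts on one bosonic mode. If the symbols have probabilities $p_x$, the cell is denoted by $\Phi=\{\phi_x,p_x\}$. Bob probes it with a transmitter $\rho$ of $s$ signal modes and $r$ reference modes, where the signals carry at most $n$ photons on average. He obtains $\rho_x=(\phi_x^{\otimes s}\otimes I)(\rho)$. The quantum reading capacity is~\cite{PLGMB}
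\begin{equation}
C(\Phi|n)=\sup_{s,r,\rho}\chi,\qquad
\chi=S\Big(\sum_xp_x\rho_x\Big)-\sum_xp_xS(\rho_x). \label{defC}
\end{equation}
Here $S(\Gamma)=-\Tr\,\Gamma\log_2\Gamma$, a notation that we also use for unnormalized positive matrices. We write $H$ for the Shannon entropy and $H_2$ for the binary entropy. Requiring exactly $n$ photons gives the same capacity, since any surplus can be sent in a mode that is discarded. The reference is unconstrained. Hence any auxiliary system can be stored in one reference mode, and the transmitter can always be purified.

More generally, Alice may draw a word $\bx=(x_1,\dots,x_m)$ from any distribution $p_\bx$, and Bob may probe the $m$ cells with one entangled transmitter that sends at most $n$ mean photons to each. We define
\begin{equation}
C_m(n)=\frac1m\sup_{p,s,r,\rho}\chi,\qquad C_\infty(n)=\sup_mC_m(n).
\end{equation}
Thus $C_1(n)$ is Eq.~(\ref{defC}) optimized over $p_x$, and $C_1\le C_m\le C_\infty$. By the Holevo-Schumacher-Westmoreland theorem and its converse~\cite{HSW}, $C_\infty$ is the supremum of the reliable rates of parallel readout.

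\subsection{Simulation at fixed energy}

Let $\{\phi_x\}$ and $\{\psi_x\}$ be two families of channels with a single-mode input. We say that the first \emph{simulates} the second if there are encoders $\mathcal{E}_k$ and decoders $\mathcal{D}_k$, independent of $x$, such that
\begin{equation}
\big\|\mathcal{D}_k\circ(\phi_x^{\otimes s_k}\otimes I)\circ\mathcal{E}_k(\rho)-\psi_x(\rho)\big\|_1\to0 \label{sim}
\end{equation}
for every $x$ and every state $\rho$. Each encoder maps one mode to $s_k$ signals and a reference, and it must not increase the mean number of signal photons. Two families are \emph{equivalent} if each simulates the other.

\begin{lemma}\label{simlemma}
Simulation is transitive. Equivalent families have the same $C(\Phi|n)$, $C_m(n)$ and $C_\infty(n)$. They also have the same infimum of the error probability for parallel discrimination at signal energy $n$.
\end{lemma}

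\noindent\textbf{Proof.} Equation~(\ref{sim}) is strong convergence of channels. On separable spaces this convergence is metrizable, and it is preserved by compositions and tensor products. This gives transitivity. Given a transmitter for $\{\psi_x\}$, apply $\mathcal{E}_k$ to each of its signals. The result is an admissible transmitter for $\{\phi_x\}$, whose decoded outputs converge in trace norm to the original ones. Error probabilities are continuous in trace norm, and so is the Holevo information for a finite alphabet~\cite{AF}. The claim follows by data processing.~$\blacksquare$

\section{Limit for infinite bandwidth: recovering the environment}\label{recover}

In this section the channels are arbitrary. We call $\sigma_x=\phi_x(|0\rangle\langle0|)$ the \emph{background} of the symbol $x$. For each distinct background we fix a purification $\Omega\in B\otimes E$, where $B$ is the output and $E$ the environment. Purifications differ only by isometries on $E$. We may therefore choose Stinespring isometries $V_x$ such that $V_x|0\rangle=\Omega$ for all symbols with that background.

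Let $E_0\subseteq E$ be the support of the reduced state of $\Omega$. Let $P$ be the projector onto $E_0$, and let $Q=I-P$. We define the \emph{purified channel}
\begin{equation}
\tilde\phi_x(\rho)=PV_x\rho V_x^\dagger P\ \oplus\ \Tr_E\big(QV_x\rho V_x^\dagger Q\big), \label{purified}
\end{equation}
whose output space is $(B\otimes E_0)\oplus B$. It also outputs a classical label naming the background. Thus $\tilde\phi_x$ hands the environment to Bob whenever it lies in $E_0$, and warns him when it does not. If $Q=0$, Bob holds the entire Stinespring isometry.

\begin{theorem}\label{thmrecover}
Every finite family of channels $\{\phi_x\}$ is equivalent to its purified family $\{\tilde\phi_x\}$.
\end{theorem}

The encoder below is the one used in error filtration~\cite{Filtration}, and on a single photon it produces Lloyd's state~\cite{Lloyd}. The work lies in the decoder, which must deal with the noise emitted by all the empty modes.

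\medskip
\noindent\textbf{Proof.} Tracing out $E_0$ and forgetting the classical information turns $\tilde\phi_x$ into $\phi_x$. We prove the converse. Bob sends $s$ additional vacuum modes, which identify the background with an error that vanishes as $s\to\infty$. Our encoder does not depend on the background, so we may assume that the decoder knows it.

The encoder is an isometry into $s$ signals and a reference $R$ with basis $|0\rangle,\dots,|s\rangle$. It acts as
\begin{equation}
|0\rangle\mapsto|0\rangle_R|0\rangle^{\otimes s},\qquad
|N\rangle\mapsto\frac1{\sqrt s}\sum_{j=1}^s|j\rangle_R|0\cdots N\cdots0\rangle\quad(N\ge1),
\end{equation}
with the $N$ photons in mode $j$. It conserves the photon number. For $\xi\in B\otimes E$, let $\xi^{[j]}$ be the product vector with $\xi$ in position $j$ and $\Omega$ in the other $s-1$ positions. Define an isometry $T$ by
\begin{equation}
T\Omega=|0\rangle_R\otimes\Omega^{\otimes s},\qquad
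T\xi=\frac1{\sqrt s}\sum_{j=1}^s|j\rangle_R\otimes\xi^{[j]}\quad(\xi\perp\Omega).
\end{equation}
For an input vector $\psi$, the joint state of the reference, the outputs and the environments is $TV_x\psi$. If $\xi\perp\Omega$, the vectors $\xi^{[j]}$ are orthogonal, so that
\begin{equation}
\Big\|\frac1s\sum_j\xi^{[j]}\Big\|=\frac{\|\xi\|}{\sqrt s}. \label{lln}
\end{equation}

We now construct the decoder. By the Schmidt decomposition of $\Omega$, the vectors $Z\Omega$, with $Z$ a bounded operator on $B$, are dense in $B\otimes E_0$. Gram-Schmidt orthogonalization then gives an orthonormal basis $\omega_0=\Omega$, $\omega_1=Z_1\Omega$, $\omega_2=Z_2\Omega,\dots$ of that space, with each $Z_i$ bounded. Let $\mathcal{K}_h$ be a new register in Bob's laboratory, identified with the span of $\omega_0,\dots,\omega_h$. Define $W:\mathcal{K}_h\otimes B^{\otimes s}\to R\otimes B^{\otimes s}$ by
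\begin{equation}
W(\omega_0\otimes v)=|0\rangle\otimes v,\qquad
W(\omega_i\otimes v)=\frac1{\sqrt s}\sum_{j=1}^s|j\rangle\otimes Z_i^{(j)}v\quad(1\le i\le h),
\end{equation}
where $Z_i^{(j)}$ acts on the $j$th output. This operator does not touch the environments, and yet
\begin{equation}
T\xi=W(\xi\otimes\Omega^{\otimes s})\qquad(\xi\in\mathcal{K}_h). \label{TW}
\end{equation}
Bob will approximately invert it. Set
\begin{equation}
G=W^\dagger W,\qquad D=\max(I,G)^{-1/2}W^\dagger,\qquad D'=(I-D^\dagger D)^{1/2}.
\end{equation}
Since $DD^\dagger=\min(I,G)\le I$, the operators $D$ and $D'$ define a two-outcome instrument.

We need two estimates. First, the blocks of $G$ are $G_{00}=I$, $G_{0i}=G_{i0}=0$ and $G_{ik}=s^{-1}\sum_j(Z_i^\dagger Z_k)^{(j)}$ for $i,k\ge1$. The vector $(Z_i^\dagger Z_k-\delta_{ik})\Omega$ is orthogonal to $\Omega$. By Eq.~(\ref{lln}), $\|(G-I)(\xi\otimes\Omega^{\otimes s})\|\le c_h\|\xi\|/\sqrt s$ for $\xi\in\mathcal{K}_h$, with $c_h$ independent of $s$. We also have $DW=f(G)$, where $f(g)=\min(g,\sqrt g)$ obeys $|f(g)-1|\le|g-1|$. Equation~(\ref{TW}) therefore gives
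\begin{equation}
\|DT\xi-\xi\otimes\Omega^{\otimes s}\|\le c_h\|\xi\|/\sqrt s\qquad(\xi\in\mathcal{K}_h).
\end{equation}
Second, suppose that $\xi=Q\xi$. Then
\begin{equation}
W^\dagger T\xi=\sum_{i=1}^h\omega_i\otimes\frac1s\sum_j(Z_i^\dagger\xi)^{[j]}.
\end{equation}
Each $Z_i^\dagger\xi$ lies in the range of $Q$, so it is orthogonal to $\Omega$. By Eq.~(\ref{lln}), $\|DT\xi\|\le\|W^\dagger T\xi\|\le c_h\|\xi\|/\sqrt s$, after enlarging $c_h$ if necessary.

Let $h$ grow with $s$ so slowly that $c_h/\sqrt s\to0$. Since $DT$ is a contraction and the spaces $\mathcal{K}_h$ exhaust $B\otimes E_0$, the two estimates yield
\begin{equation}
\|DT\xi-(P\xi)\otimes\Omega^{\otimes s}\|\to0\qquad\text{for all }\xi\in B\otimes E. \label{first}
\end{equation}
It follows that $\|D'TP\xi\|^2=\|P\xi\|^2-\|DTP\xi\|^2\to0$. Moreover $(I-D')^2\le D^\dagger D$, so $\|(I-D')TQ\xi\|\le\|DTQ\xi\|\to0$. Hence
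\begin{equation}
\|D'T\xi-TQ\xi\|\to0. \label{second}
\end{equation}

Now take $\xi=V_x\psi$. On the outcome $D$, Bob keeps the new register. By Eq.~(\ref{first}), its state tends to the first block of Eq.~(\ref{purified}). On the outcome $D'$, he measures $R$ and keeps the output $j$ that it indicates (or any output if $j=0$). By Eq.~(\ref{second}), its state tends to the second block. Convergence for mixed inputs follows by linearity.~$\blacksquare$

\section{Gaussian memories: noise as loss}\label{gauss}

Let each $\phi_x$ be a single-mode Gaussian channel. Its background is a Gaussian unitary applied to a thermal state with some mean photon number $\nu$. We fix this unitary once for each background and undo it at the output. The channel then transforms mean amplitudes as $\langle\hat a\rangle\mapsto\alpha_x\langle\hat a\rangle+\beta_x\langle\hat a\rangle^*$. Define
\begin{equation}
t_x=\Big(\frac{\alpha_x}{\sqrt{1+\nu}},\frac{\beta_x^*}{\sqrt\nu}\Big)\in\mathbb{C}^2,\qquad a_x=\sqrt{1-\|t_x\|^2}, \label{tx}
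\end{equation}
where the second entry is zero if $\nu=0$. The proof below shows that $\|t_x\|\le1$.

Let $\mathcal{L}_x$ be the passive channel that transmits a photon into two output modes with amplitudes $t_x$, and loses it with amplitude $a_x$. Its isometry is
\begin{equation}
|N\rangle\mapsto\sum_{l=0}^N\sqrt{\tbinom Nl}\;a_x^{\,l}\;t_x^{\otimes(N-l)}\otimes|l\rangle_E, \label{passive}
\end{equation}
where $t_x^{\otimes k}$ lies in the $k$-photon subspace of the two modes. We let $\mathcal{L}_x$ also output the label of the background.

\begin{theorem}\label{thmloss}
Every finite family of single-mode Gaussian channels $\{\phi_x\}$ is equivalent to the passive family $\{\mathcal{L}_x\}$.
\end{theorem}

\noindent\textbf{Proof.} We use two standard facts~\cite{Gauss}. A Gaussian channel is a Gaussian unitary $U_x$ acting on the input and on finitely many vacuum modes, followed by a partial trace. Two pure Gaussian states of $BE$ with the same marginal on $B$ differ by a Gaussian unitary on $E$.

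We can thus arrange that $U_x|\mathrm{vac}\rangle=U|\mathrm{vac}\rangle=\Omega$. Here $U$ is the two-mode squeezer with $U^\dagger\hat b\,U=\sqrt{1+\nu}\,\hat b+\sqrt\nu\,\hat e^\dagger$, acting on the output mode $\hat b$ and one environmental mode $\hat e$. If $\nu=0$, we omit $\hat e$ and take $U=I$. The Gaussian unitary $U^\dagger U_x$ fixes the vacuum, so it is passive. It sends the input creation operator to
\begin{equation}
t_{x,1}\hat b^\dagger+t_{x,2}\hat e^\dagger+a_x\hat f^\dagger,
\end{equation}
where $\hat f$ is a combination of the other environmental modes. Comparing mean amplitudes identifies the coefficients with those of Eq.~(\ref{tx}). Consequently $\phi_x$ is obtained from $\mathcal{L}_x$ by reading the label, applying $U$ and discarding $\hat e$.

For the converse, note that $E_0$ is the whole Fock space of $\hat e$, with the other environmental modes in the vacuum. Take an input with at most one photon. The first block of Eq.~(\ref{purified}) is then $U$ applied to the term $l=0$ of Eq.~(\ref{passive}), and the second block corresponds to $l=1$. Bob applies $U^\dagger$ in the first case and prepares the vacuum in the second. So $\tilde\phi_x$ implements $\mathcal{L}_x$ exactly on such inputs.

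For a general input, Bob splits the mode evenly among $k$ modes with an interferometer. He tests whether each mode has at most one photon, and resets it to the vacuum if it does not. This cannot increase the photon number. He then implements $\mathcal{L}_x$ on each mode and recombines the outputs with the inverse interferometer. Without the tests the result would be exactly $\mathcal{L}_x$, because identical passive channels commute with the interferometer. For $N$ photons, some test fails with probability at most $N^2/(2k)$. The effect of the tests on any fixed state therefore vanishes as $k\to\infty$. Thus $\{\tilde\phi_x\}$ simulates $\{\mathcal{L}_x\}$, and Theorem~\ref{thmrecover} completes the proof.~$\blacksquare$

\medskip
The main example is a cell with reflectivity $\kappa_x$ and phase $\varphi_x$, whose output contains $\nu$ thermal photons per mode independently of $x$. It is equivalent to a noiseless cell with the scalar amplitude
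\begin{equation}
t_x=\sqrt{\frac{\kappa_x}{1+\nu}}\;e^{i\varphi_x}. \label{thermal}
\end{equation}
By Lemma~\ref{simlemma}, this also applies to quantum illumination with a target-independent background. At every signal energy, the infimum of its error probability over parallel strategies equals that of a noiseless target with reflectivity $\kappa/(1+\nu)$.

\section{Quantum reading capacity}\label{capacity}

Let $\Delta_{xy}$ equal $1$ if $x$ and $y$ have the same background, and $0$ otherwise. Set
\begin{equation}
K_{N,l}(x,y)=\Delta_{xy}\binom Nl\langle t_x,t_y\rangle^{N-l}(a_xa_y)^l,
\end{equation}
with $0^0=1$, and $K_{N,l}=0$ for $l>N$. Given distributions $p$ of words and $q$ of photon numbers $\bN=(N_1,\dots,N_m)$, define the matrices
\begin{equation}
\Gamma_\bl(\bx,\by)=\sqrt{p_\bx p_\by}\sum_\bN q_\bN\prod_{i=1}^mK_{N_i,l_i}(x_i,y_i) \label{gram}
\end{equation}
and the function
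\begin{equation}
\chi(p,q)=H(p)-\sum_\bl\mathcal{C}(\Gamma_\bl),\qquad
\mathcal{C}(\Gamma)=S(\mathrm{diag}\,\Gamma)-S(\Gamma). \label{chipq}
\end{equation}
For one binary cell the matrices are $2\times2$. The quantity $\mathcal{C}(\Gamma)$ is the relative entropy between $\Gamma$ and its diagonal, known as the relative entropy of coherence~\cite{BCP}. It is nonnegative, convex and homogeneous of degree one, and hence subadditive.

\begin{theorem}\label{thmcap}
Let $\Phi=\{\phi_x,p_x\}$ be a finite ensemble of single-mode Gaussian channels. For every $n\ge0$,
\begin{equation}
C(\Phi|n)=\max\Big\{\chi(p,q):\ \sum_NNq_N\le n\Big\}, \label{main}
\end{equation}
where $m=1$ and $\chi(p,q)$ is concave in $q$. For pure-loss channels the capacity is attained with one signal and one reference mode, by
\begin{equation}
|q\rangle=\sum_N\sqrt{q_N}\,|N\rangle_S|N\rangle_R. \label{probe}
\end{equation}
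For blocks, $mC_m(n)$ is the supremum of $\chi(p,q)$ over all $p$ and all $q$ with $\E N_i\le n$ for each $i$.
\end{theorem}

The first step of the proof, which reveals the loss pattern to Bob, follows Nair and Yen~\cite{NairYen}.

\medskip
\noindent\textbf{Proof.} By Theorem~\ref{thmloss} and Lemma~\ref{simlemma}, we may replace $\phi_x$ by $\mathcal{L}_x$. Consider $m$ cells and a pure transmitter $\sum_{\mathbf{n}}|\mathbf{n}\rangle_S\otimes\psi_{\mathbf{n}}$, where $\mathbf{n}=(n_{ij})$ lists the photons in mode $j$ of cell $i$. Let $q$ be the distribution of the totals $N_i=\sum_jn_{ij}$.

Suppose that Bob is told the numbers $\mathbf{k}=(k_{ij})$ of photons lost from each mode. This cannot decrease his information. Given $\mathbf{k}$, his state is pure, and its components with different $\mathbf{n}$ are orthogonal because they have different output photon numbers. By Eq.~(\ref{passive}), the weighted Gram matrix of these conditional states is
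\begin{equation}
\Gamma'_{\mathbf{k}}(\bx,\by)=\sqrt{p_\bx p_\by}\sum_{\mathbf{n}}\|\psi_{\mathbf{n}}\|^2\prod_{i,j}K_{n_{ij},k_{ij}}(x_i,y_i).
\end{equation}
Its diagonal is the joint distribution of $\bx$ and $\mathbf{k}$. Its nonzero eigenvalues are those of the block $\mathbf{k}$ of Bob's average state. His Holevo information is therefore $H(p)-\sum_{\mathbf{k}}\mathcal{C}(\Gamma'_{\mathbf{k}})$. All entropies here are finite, since the energy is finite.

By Vandermonde's identity, the sum of $\Gamma'_{\mathbf{k}}$ over the patterns with totals $\sum_jk_{ij}=l_i$ is $\Gamma_\bl$. Subadditivity of $\mathcal{C}$ now gives
\begin{equation}
\chi\le H(p)-\sum_{\mathbf{k}}\mathcal{C}(\Gamma'_{\mathbf{k}})\le\chi(p,q). \label{upperq}
\end{equation}
For the transmitter $\sum_\bN\sqrt{q_\bN}|\bN\rangle_S|\bN\rangle_R$, both inequalities are equalities. Indeed, it has one mode per cell, and Bob can read $\bl$ from the difference between the photon numbers of reference and output.

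Concavity holds because $\Gamma_\bl$ is linear in $q$. The maximum in Eq.~(\ref{main}) exists because the admissible $q$ form a compact subset of $\ell^1$, on which $|q\rangle$, and hence $\chi$, is continuous.~$\blacksquare$

\medskip
Equation~(\ref{main}) can be evaluated to any accuracy by a finite convex program. If $M\ge2n$, restricting $q$ to $N\le M$ lowers the maximum by at most
\begin{equation}
H_2(n/M)+(n/M)H(p).
\end{equation}
To see this, write $q=(1-w)q'+wq''$, where $q'$ and $q''$ are supported on $N\le M$ and $N>M$, so that $w\le n/M$. The entropy of a mixture exceeds the average entropy by an amount between $0$ and $H_2(w)$. Hence $\chi(p,q)\le(1-w)\chi(p,q')+wH(p)+H_2(w)$. By concavity, replacing $q''$ with the vacuum achieves at least $(1-w)\chi(p,q')$.

The theorem also shows that $C(\Phi|n)$ is concave in $n$. It further explains an observation of Ref.~\cite{PLGMB}, where two weak squeezed pairs outperformed a single pair of the same total energy. In a pure-loss memory this gain is due only to the distribution of the total photon number, and a two-mode state of the form~(\ref{probe}) does at least as well.

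\subsection{The simplest case: two reflectivities and few photons}

Consider Eq.~(\ref{thermal}) with two reflectivities and no phases, so that $t_0$ and $t_1$ are distinct numbers in $[0,1]$. Let $L$ be the number of lost photons, and let $P_l=\Tr\,\Gamma_l$ be its distribution. Equation~(\ref{chipq}) can be rewritten, for any $m$, as
\begin{equation}
\chi(p,q)=I(X;L)+\sum_lP_l\,S(\Gamma_l/P_l). \label{split}
\end{equation}

\begin{corollary}
For two equiprobable reflectivities with a common thermal background, as $n\to0$,
\begin{equation}
C(\Phi|n)=\gamma\,n\log_2\frac1n+O(n),\qquad
\gamma=\max_{N\ge1}\frac{(t_1^N-t_0^N)^2}{4N}.
\end{equation}
\end{corollary}

\noindent\textbf{Proof.} For either symbol, $L>0$ has probability at most $n$. So $I(X;L)$ and the terms with $l>0$ in Eq.~(\ref{split}) contribute $O(n)$. The expectation of $\Gamma_0$ in the vector $(1,-1)/\sqrt2$ is $\sum_Nq_N(t_1^N-t_0^N)^2/4\le\gamma n$, which bounds its smaller eigenvalue. Conversely, take a maximizing $N$ and set $q_N=n/N$ and $q_0=1-n/N$. Then $\det\Gamma_0=q_0\gamma n$ and $P_0=1-O(n)$, so the smaller eigenvalue is $\gamma n+O(n^2)$.~$\blacksquare$

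\medskip
For $\nu=0$, the classical reading capacity of Ref.~\cite{PLGMB} has the same expansion with only the term $N=1$. The ratio of the two coefficients is unbounded as both reflectivities approach one.

\section{Transmitters entangled across cells}\label{cells}

\subsection{Phase encoding}

\begin{theorem}\label{thmphase}
Let the cell have $k$ phases $\varphi_x=2\pi x/k$, with a common reflectivity $\kappa$ and a common background of $\nu$ thermal photons. Then
\begin{equation}
C_\infty(n)=C_1(n)=\max_{q:\ \E N\le n}H(N\bmod k\,|\,L),
\end{equation}
where $L$ is binomial with $N$ trials and probability $1-\kappa/(1+\nu)$.
\end{theorem}

\noindent\textbf{Proof.} Apply Theorem~\ref{thmcap} to $m$ cells. The loss pattern is independent of $\bx$. Given $\bl$, Bob's states have the same Gram matrix as
\begin{equation}
\sum_{\mathbf{j}\in\mathbb{Z}_k^m}\sqrt{\Pr(\bN\equiv\mathbf{j}\,|\,\bl)}\;e^{2\pi i\,\bx\cdot(\mathbf{j}-\bl)/k}\,|\mathbf{j}\rangle .
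\end{equation}
Every mixture of these vectors has the same diagonal, whose entropy bounds that of the mixture. Hence
\begin{equation}
\chi(p,q)\le H(\bN\bmod k\,|\,\mathbf{L})\le\sum_iH(N_i\bmod k\,|\,L_i).
\end{equation}
For $m=1$ and uniform $p$ the mixture is diagonal, so equality holds.~$\blacksquare$

\subsection{Amplitude encoding}

We return to two real amplitudes $t_0,t_1\in[0,1]$ with a common background. Let $\mu=t_0t_1+a_0a_1$ be the overlap per photon, which also appears in Nair's fidelity bounds~\cite{Nair11}.

\begin{lemma}\label{lemupper}
For this memory, $C_\infty(n)\le H_2[(1-\mu^n)/2]$.
\end{lemma}

\noindent\textbf{Proof.} Use the optimal form of transmitter from the proof of Theorem~\ref{thmcap}, and give Bob the environments. His states become pure, with overlaps $\E\prod_{i:x_i\ne y_i}\mu^{N_i}$. Given $\bN$, let $J_i$ be independent bits that equal $1$ with probability $(1-\mu^{N_i})/2$. The vectors $\sum_{\mathbf{j}}\sqrt{\Pr(\mathbf{J}=\mathbf{j})}\,(-1)^{\bx\cdot\mathbf{j}}|\mathbf{j}\rangle$ have the same overlaps. As in the previous proof, $\chi\le H(\mathbf{J})\le\sum_iH(J_i)$. Finally, $\Pr(J_i=1)\le(1-\mu^n)/2$ by Jensen's inequality.~$\blacksquare$

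\medskip
To study low contrast, we relabel the symbols as $x=\pm1$ and write
\begin{equation}
t_x=\sqrt{\frac{\kappa_x}{1+\nu}}=\cos(\theta-x\epsilon),\qquad\Lambda=\ln\frac1{\epsilon^2}. \label{contrast}
\end{equation}

\begin{theorem}\label{thmsuper}
Fix $0<\theta<\pi/2$ and $n>0$, and let $\epsilon\to0$. For every fixed $m$,
\begin{equation}
C_m(n)\ln2=n\epsilon^2\,[\Lambda-\ln\Lambda+O(1)], \label{fixedm}
\end{equation}
whereas
\begin{equation}
C_\infty(n)\ln2=n\epsilon^2\,[\Lambda-\ln\Lambda+\omega(\epsilon)], \label{allm}
\end{equation}
with $\omega(\epsilon)\to+\infty$ and $\omega(\epsilon)\le\ln\Lambda+O(1)$. Consequently $C_\infty/C_1\to1$, but for every $m$ we have $C_\infty(n)>C_m(n)$ once $\epsilon$ is small enough.
\end{theorem}

\noindent\textbf{Proof.} Let $\bar N$ be the mean photon number of a whole block. Appendix~\ref{appA} shows that, for small $\epsilon$ and all $p$ and $q$ on $m$ cells,
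\begin{equation}
\chi(p,q)\ln2\le\epsilon^2\,[\bar N(\Lambda-\ln\Lambda+c_m)+c_m], \label{A}
\end{equation}
where $c_m$ depends only on $m$ and $\theta$. For each fixed $d\ge1$ and small $\epsilon$, Appendix~\ref{appB} constructs $p$ and $q$ on $2^d$ cells, with $\bar N=\Lambda\sqrt d$ shared equally among them, such that
\begin{equation}
\chi(p,q)\ln2\ge\epsilon^2\bar N\,[\Lambda-\ln\Lambda+\tfrac12\ln d-c], \label{B}
\end{equation}
where $c$ depends only on $\theta$. It also obtains the bound with $d=1$ on a single cell.

Mix this $q$ with the vacuum so that each cell receives $n$ mean photons. This is possible for small $\epsilon$, and by concavity it does not reduce the information per photon. The single-cell bound, Eq.~(\ref{A}) and $C_m\ge C_1$ give Eq.~(\ref{fixedm}). Equation~(\ref{B}) gives $\liminf\omega\ge\frac12\ln d-c$ for every $d$, so $\omega\to\infty$. The upper bound on $\omega$ is Lemma~\ref{lemupper} with $\mu=\cos2\epsilon$.~$\blacksquare$

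\medskip
The gain in Eq.~(\ref{allm}) is small, but it does require entanglement. The bound~(\ref{A}) holds for every prior and is affine in the energy. By subadditivity and convexity of the Holevo information, the rate~(\ref{fixedm}) therefore also bounds any mixture of transmitters that factorize over blocks of at most $m$ cells, whatever code Alice uses.

The theorem also fixes the advantage of parallel quantum reading at low contrast. For $\nu=0$ and $\kappa=\cos^2\theta$, the classical reading capacity of Ref.~\cite{PLGMB} is asymptotic to $(1-\kappa)n\epsilon^2\Lambda/\ln2$. The best parallel transmitter improves on it by a factor tending to $1/(1-\kappa)$.

\section{Conclusion}\label{concl}

We have evaluated the capacity of Ref.~\cite{PLGMB} for every finite alphabet of single-mode Gaussian channels. The two steps of the solution show what the unlimited number of modes in its definition is good for. Against loss, one signal mode is enough. Against a thermal background, additional modes convert the noise into a known amount of loss. The second fact comes from a recovery theorem that does not require Gaussianity.

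For equally spaced phases, the resulting formula is the limit of all parallel readout. For two reflectivities it is not, and no fixed block size suffices for all contrasts. The exact value of $C_\infty$ for such memories at finite contrast remains open, as does the number of modes needed to approach the capacity in noise.

\appendix

\section{Estimates at low contrast}

In this Appendix entropies are in nats, $|\bN|=\sum_iN_i$ and $|\bl|=\sum_il_i$. Let $W_\bx(\bl|\bN)$ be the probability of the loss pattern $\bl$, a product of binomial distributions with parameters $\sin^2(\theta-x_i\epsilon)$. Then
\begin{equation}
\Gamma_\bl=\sum_\bN q_\bN\,v_{\bN\bl}v_{\bN\bl}^T,\qquad v_{\bN\bl}(\bx)=\sqrt{p_\bx W_\bx(\bl|\bN)}.
\end{equation}
Let $W_0$ be the distribution at $\epsilon=0$, where each photon is lost with probability $\eta=\sin^2\theta$. Expectations over losses are taken with $W_0$. Taylor expansion gives
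\begin{equation}
\ln\sqrt{W_\bx/W_0}=\epsilon\sum_ix_i\zeta_i+O(\epsilon^2|\bN|),\qquad
\zeta_i=(N_i-l_i)\tan\theta-l_i\cot\theta=\frac{\eta N_i-l_i}{\sin\theta\cos\theta}. \label{score}
\end{equation}
Given $\bN$, the $\zeta_i$ are independent, with mean zero and variance $N_i$.

\subsection{Upper bound for a fixed block}\label{appA}

Here the constants $c$ may depend on $m$ and $\theta$, but not on $p$ or $q$. We start from Eq.~(\ref{split}). Since $\bx$ and $\bN$ are independent,
\begin{equation}
I(X;L)\le I(X;L|N)\le\E\max_\bx D(W_\bx\|W_0)\le c\epsilon^2\bar N.
\end{equation}
If a state in dimension $2^m$ has weight $f$ outside some line, then for every $y>0$ its entropy is at most
\begin{equation}
H_2(f)+fm\ln2\le f\ln(2^m/y)+y.
\end{equation}
We apply this to $\Gamma_\bl/P_\bl$ with $y=2^m\epsilon^2(1+|\bl|)$ and the line spanned by
\begin{equation}
u_\bl(\bx)=\sqrt{p_\bx}\Big[1-\epsilon\sum_ix_ig(l_i)\Big],\qquad
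g(l)=\frac{2}{\sin\theta\cos\theta}\min\big\{1,\sqrt{l/\Lambda}\big\}.
\end{equation}
Let $\delta_{\bN\bl}$ be the distance from $v_{\bN\bl}$ to this line. We obtain
\begin{equation}
\chi(p,q)\le c\epsilon^2(1+\bar N)+\sum_\bN q_\bN R_\bN,\qquad
R_\bN=\sum_\bl[\Lambda-\ln(1+|\bl|)]\,\delta_{\bN\bl}^2 .
\end{equation}
To prove Eq.~(\ref{A}), it is enough to show that for every $\bN$
\begin{equation}
R_\bN\le\epsilon^2\,[\,|\bN|(\Lambda-\ln\Lambda+c)+1]. \label{RN}
\end{equation}

\emph{Case $|\bN|>\Lambda^2$.} For each $\bx$ we have $\sum_\bl(\sqrt{W_\bx}-\sqrt{W_0})^2=2(1-\cos^{|\bN|}\epsilon)\le\epsilon^2|\bN|$. Comparing $v_{\bN\bl}$ with $\sqrt{W_0}\,u_\bl$ and using the triangle inequality,
\begin{equation}
\sum_\bl\delta_{\bN\bl}^2\le\epsilon^2\big(\sqrt{|\bN|}+c\big)^2\le\epsilon^2|\bN|(1+c/\Lambda).
\end{equation}
The patterns with $|\bl|\ge\Lambda$ enter $R_\bN$ with a factor at most $\Lambda-\ln\Lambda$. By Chernoff's bound, the other patterns have probability at most $e^{-\Lambda^2/c}$ under every $W_\bx$. They contribute at most $\Lambda e^{-\Lambda^2/c}\le\epsilon^2$. This gives Eq.~(\ref{RN}).

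\emph{Case $|\bN|\le\Lambda^2$.} Put $F_\bx=\sum_ix_i[\zeta_i+g(l_i)]$. By Eq.~(\ref{score}), the vector $v_{\bN\bl}-\sqrt{W_0}\,u_\bl$ has entries $\sqrt{p_\bx W_0}\,[\epsilon F_\bx+O(\epsilon^2\Lambda^4)]$. With $w=\Lambda-\ln(1+|\bN|)\in[\Lambda/2,\Lambda]$, this gives
\begin{equation}
\epsilon^{-2}R_\bN\le\max_\bx\Big\{w\,\E F_\bx^2+\E\Big[F_\bx^2\ln\frac{1+|\bN|}{1+|\bl|}\Big]\Big\}+O(\epsilon\Lambda^7). \label{smallN}
\end{equation}
Binomial moments give $\E F_\bx^4\le c|\bN|^2$ and $\E[(1+|\bN|)/(1+|\bl|)]\le1/\eta$. Since $\ln z\le\sqrt z$, the Cauchy-Schwarz inequality bounds the second expectation by $c|\bN|$.

For the first expectation, independence and $g(l)^2\le cl/\Lambda$ give
\begin{equation}
\E F_\bx^2\le|\bN|+2\sum_i\E[\zeta_ig(l_i)]+c|\bN|/\Lambda .
\end{equation}
Summation by parts for the binomial distribution shows that
\begin{equation}
\E[\zeta_ig(l_i)]=-N_i\sin\theta\cos\theta\;\E[g(l'+1)-g(l')],
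\end{equation}
where $l'$ is binomial with $N_i-1$ trials. This quantity is never positive. If $N_i\le\Lambda$, it is at most $-\sqrt{N_i/\Lambda}$, because $\sqrt{l'+1}-\sqrt{l'}\ge1/(2\sqrt{N_i})$. Hence
\begin{equation}
w\,\E F_\bx^2\le\sum_iN_i(\Lambda-\ln N_i)-\sum_{i:N_i\le\Lambda}\sqrt{N_i\Lambda}+c|\bN|
\le|\bN|(\Lambda-\ln\Lambda+c),
\end{equation}
where we used $N_i\ln(\Lambda/N_i)\le\sqrt{N_i\Lambda}$. Substituting in Eq.~(\ref{smallN}) proves Eq.~(\ref{RN}), and with it Eq.~(\ref{A}).

\subsection{An entangled transmitter on $2^d$ cells}\label{appB}

Fix $d$. Here the constants $c$ depend only on $\theta$, while the symbols $O$ and $o$ refer to $\epsilon\to0$ and may also depend on $d$.

\emph{Code and transmitter.} Label the cells by $z\in\{\pm1\}^d$. Alice chooses uniformly among the $2d$ words $x_z=\pm z_j$, with $j=1,\dots,d$. The distribution $q$ is defined by the following experiment. Draw a total photon number from the geometric distribution on $\{0,1,\dots\}$ with mean $\bar N=\Lambda\sqrt d$. Independently, draw independent biases $b_1,\dots,b_d$ such that $(1+b_j)/2$ has the Beta distribution with both parameters equal to $\sqrt d$. Given the biases, place each photon independently in a cell $z$ whose coordinates are independent, with means $b_j$. By symmetry all cells receive the same mean energy. The biases satisfy
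\begin{equation}
\E b_j^2=\frac1{2\sqrt d+1},\qquad \E b_j^4=\frac3{(2\sqrt d+1)(2\sqrt d+3)}\le\frac1d. \label{beta}
\end{equation}

\emph{Conditional moments.} Let $T$ and $Y$ be the sums of the labels $z$ of the lost and of the surviving photons. For the word $\pm z_j$, the sum in Eq.~(\ref{score}) equals $\pm A_j$, where
\begin{equation}
A=Y\tan\theta-T\cot\theta,\qquad\E A_j^2=\bar N.
\end{equation}
Define $\bar A=\E[A|\bl]$ and $\Sigma_\bl=d^{-1}\mathrm{Cov}(A|\bl)$.

The number $\ell=|\bl|$ is geometric with mean $\eta\bar N$, and it is independent of the biases. Given $\bl$, the number $k$ of survivors and the biases $b_1,\dots,b_d$ are mutually independent. The variable $k$ is a sum of $\ell+1$ independent geometric variables, each with mean $(1-\eta)\bar N/(1+\eta\bar N)\le\cot^2\theta$. Each bias has a Beta posterior, with mean $\hat b_j=T_j/(\ell+2\sqrt d)$ and variance at most $1/(\ell+1)$. Therefore
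\begin{equation}
\bar A_j=\hat b_j\cot\theta\,\Big[1-2\sqrt d-\frac{\ell+1}{1+\eta\bar N}\Big]. \label{Abar}
\end{equation}
Given $\bl$ and $k$, the $Y_j$ are independent, with means $k\hat b_j$ and variances at most $k+k^2/(\ell+1)$. The law of total covariance then gives
\begin{equation}
0\le\Sigma_\bl\le\frac{c(\ell+1)}d\,(I+\hat b\hat b^T). \label{Sigma}
\end{equation}
By Jensen's inequality, the second and fourth moments of $\hat b_j$ given $\ell$ are bounded by those in Eq.~(\ref{beta}). So $\E\bar A_j^2\le c\sqrt d$ and $\E[\,\|\hat b\|^4\,|\,\ell\,]\le d$, and we conclude that
\begin{equation}
\E\,\Tr\,\Sigma_\bl\ge\bar N-c\sqrt d,\qquad \E\,\Tr\,\Sigma_\bl^2\le c\bar N^2/d. \label{moments}
\end{equation}

\emph{Spectrum of the blocks.} Let $P_\bl^0$ be the probability of $\bl$ at $\epsilon=0$. Then $\Gamma_\bl=P_\bl^0\,\E[\xi\xi^T|\bl]$, where $\xi(\bx)=\sqrt{p_\bx W_\bx/W_0}$. Let $e_0$ be the constant unit vector on the $2d$ words, and let $e_j$ have entries $\pm1/\sqrt2$ on the two words $\pm z_j$. These vectors are orthonormal. By Eq.~(\ref{score}),
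\begin{equation}
\xi=e_0+\frac\epsilon{\sqrt d}\sum_jA_je_j+O\big(\epsilon^2|\bN|^2e^{c\epsilon|\bN|}\big).
\end{equation}
Suppose that $\ell\le\Lambda^2$. From the conditional distribution of $k$, the remainder has conditional root mean square $O(\epsilon^2\Lambda^4)$, uniformly in $\bl$. The square roots of the eigenvalues of $\E[\xi\xi^T|\bl]$ are the singular values of the map $u\mapsto\langle u,\xi\rangle$ into $L^2$. Dropping the remainder therefore changes each of them by $O(\epsilon^2\Lambda^4)$.

Next apply the shear $I-\epsilon d^{-1/2}\sum_j\bar A_je_je_0^T$. It changes the singular values by factors $1+O(\epsilon\Lambda^2)$, and it replaces $A$ by $A-\bar A$. The resulting second-moment matrix is exactly $1\oplus\epsilon^2\Sigma_\bl\oplus0$. The eigenvalues $\lambda_1,\dots,\lambda_d$ of $\Sigma_\bl$ are $O(\Lambda^2)$ by Eq.~(\ref{Sigma}). Thus $P_\bl/P_\bl^0=1+O(\epsilon\Lambda^2)$, and $\Gamma_\bl/P_\bl$ has $d$ eigenvalues of the form $\epsilon^2\lambda_j+O(\epsilon^3\Lambda^5)$. Keeping only their contribution to the entropy,
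\begin{equation}
P_\bl\,S(\Gamma_\bl/P_\bl)\ge\epsilon^2P_\bl^0\Big[\sum_j\lambda_j(\Lambda-\ln\lambda_j)-o(1)\Big]. \label{entropy}
\end{equation}

\emph{Information.} Put $y=\bar N/d=\Lambda/\sqrt d$, and use $\lambda\ln\lambda\le\lambda\ln y+\lambda^2/y$ in Eq.~(\ref{entropy}). By Eq.~(\ref{Sigma}) and the geometric tail of $\ell$, the patterns with $\ell>\Lambda^2$ contribute $o(1)$ to $\E\,\Tr\,\Sigma_\bl$. All terms of Eq.~(\ref{split}) are nonnegative, so Eq.~(\ref{moments}) gives, for small $\epsilon$,
\begin{equation}
\epsilon^{-2}\chi(p,q)\ge(\Lambda-\ln y)(\bar N-c\sqrt d)-c\bar N
\ge\bar N\,[\Lambda-\ln\Lambda+\tfrac12\ln d-c].
\end{equation}
This is Eq.~(\ref{B}).

For a single cell, use the two symbols $\pm1$ and a geometric photon number with mean $\Lambda$. The same calculation applies with $d=1$, $T=\ell$, $Y=k$ and $\hat b=1$. The only change is that the term $2\sqrt d$ is absent from Eq.~(\ref{Abar}). Equations~(\ref{Sigma}) and~(\ref{moments}) still hold, and so does the bound.

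\end{document}
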